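# A short proof of the dimension of the k-way equipartition polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Mitchell's theorem on the dimension of the k-way equipartition polytope. For $k\ge 2$ divisions of size $S\ge 2$, the dimension is $\binom{kS}{2}-kS$. The proof sorts the edges at a vertex and makes a single interchange. As a supplement, we prove a facet lifting theorem for $S\ge3$ under a stronger hypothesis than Mitchell's, and we show that his original hypothesis is insufficient when $S=3$.

**Keywords:** Graph equipartition, polyhedral combinatorics, dimension, facets, lifting.

## 1 Introduction

Let $G=(V,E)$ be the complete graph on $n=kS$ vertices. A **k-way equipartition** splits $V$ into $k$ sets of size $S$, called *divisions*. Its incidence vector $x$ has $x_{ij}=1$ when $i$ and $j$ share a division, and $x_{ij}=0$ otherwise. Every such vector satisfies the degree equations

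$$\sum_{e\in\delta(v)}x_e=S-1\qquad\forall\, v\in V, \tag{1}$$

where $\delta(v)$ is the set of edges at $v$.

Mitchell ([7], Theorem 2) proved that the convex hull of these vectors has dimension $\binom n2-n$ for $k\ge2$ and $S\ge3$. His proof is an induction on $k$, with six lemmas on matrix ranks. It takes the base case $k=2$ from Conforti *et al.* [2]. Labbé and Özsoy [5] have studied the more general polytopes in which the division sizes lie between two bounds.

The formula can also be derived from representation theory. Meagher *et al.* ([6], §4) associate the equipartitions that keep a given pair together with the irreducible module $[n-2,2]$ of the symmetric group, which has dimension $\binom n2-n$. That route relies on the decomposition of the permutation module on pairs into irreducible modules.

The proof in §2.1 needs no induction, base case, rank computation or representation theory. It gives the upper and lower bounds together, and it includes the perfect matching case $S=2$.

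The general techniques are known. Queyranne and Wang [8] delete a vertex to make the travelling salesman polytope nearly full dimensional, and Conforti *et al.* [2] pass between $2S$ and $2S-1$ vertices. Determining the objective functions that are constant on a feasible set, often by exchanges, is also standard; see Berenguer [1] and Ćustić and Klinz [4]. Our observation is that one extremal interchange with the deleted vertex settles all the edges at another vertex at once.

Mitchell uses similar matrices for a lifting result ([7], Theorem 3). That statement requires a correction: we prove a version with a stronger hypothesis in §2.2 and give a counterexample to the original in §2.3. Neither section is needed for the dimension theorem.

### 1.1 Notation

We identify an equipartition with its incidence vector and write $Q(kS)$ for the set of these vectors. Dimensions, faces and facets refer to its convex hull. For $U\subseteq V$, the edges with both endpoints in $U$ form the set $E(U)$. We abbreviate $U\cup\{v\}$ to $U+v$. For $c\in\mathbb R^E$ and $v\notin U$, we put $c(v,U):=\sum_{u\in U}c_{uv}$. The vector $c$ is *constant on* a set $F$ if $c^Tx$ has the same value for all $x\in F$.

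## 2 Polyhedral theory for k-way equipartitions

### 2.1 Dimension

Let $k\ge2$ and $S\ge2$. Fix a vertex $r$, let $E':=E\setminus\delta(r)$, and let $h$ be the incidence vector of $E'$.

**Lemma 1** *If $c$ vanishes on $\delta(r)$ and is constant on $Q(kS)$, then $c$ is a multiple of $h$.*

**Proof:** Take $i\ne r$ and list the $n-2$ vertices $u\notin\{i,r\}$ in nondecreasing order of $c_{iu}$. Let $A$ be the first $S-1$ of them and $B$ the last $S-1$. These sets are disjoint because $n\ge2S$, so some equipartition has $A+i$ and $B+r$ as divisions. Interchange $i$ and $r$. The edges at $r$ have weight zero and the total weight is unchanged, so

$$c(i,A)=c(i,B).$$

No term on the left exceeds any term on the right, so all these terms are equal. They include the first and last weights in the list. Hence all edges of $E'$ at $i$ have the same weight. This holds for every $i\neq r$, and $E'$ is connected, so all edges of $E'$ have the same weight. □

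**Theorem 1** *For $k\ge2$ and $S\ge2$, the dimension of $Q(kS)$ is $\binom{kS}{2}-kS$.*

**Proof:** Equation (1) at $i\neq r$ expresses $x_{ir}$ as an affine function of the coordinates in $E'$. Projecting $Q(kS)$ onto these $\binom{n-1}{2}$ coordinates therefore preserves its dimension. The projected points satisfy

$$\sum_{e\in E'}x_e=k\binom S2-(S-1).$$

By Lemma 1, this is the only linear equation they all satisfy, up to scaling. The dimension is thus $\binom{n-1}{2}-1=\binom n2-n$. □

### 2.2 Lifting inequalities

Call $c$ a *sum vector* if $c_{uv}=\lambda_u+\lambda_v$ for some $\lambda\in\mathbb R^V$, and call two vectors *equivalent* if they differ by a sum vector. Sum vectors are constant on $Q(kS)$ by (1). The vector $h$ is a sum vector, with $\lambda_r=-\frac12$ and all other $\lambda_u=\frac12$. Any $c$ can be made to vanish on $\delta(r)$ by subtracting the sum vector with $\lambda_r=0$ and $\lambda_u=c_{ur}$. Lemma 1 therefore shows that only sum vectors are constant on $Q(kS)$.

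This gives the usual facet criterion. Suppose a valid inequality $a^Tx\le b$ is tight on a nonempty proper subset $F$ of $Q(kS)$ and strict elsewhere. It defines a facet if and only if every vector constant on $F$ is equivalent to a multiple of $a$.

**Lemma 2** *Let $S\ge3$ and $Z\subsetneq V$, and let $F\subseteq Q(kS)$ be invariant under permutations of $Z$. Suppose that for each $v\notin Z$, some member of $F$ has one division consisting of $v$ and $S-1$ vertices of $Z$, and another division inside $Z$. Then every vector $c$ constant on $F$ is equivalent to a vector that vanishes on all edges meeting $Z$.*

**Proof:** Choose $r\in Z$ and make $c$ vanish on $\delta(r)$. Take $v\notin Z$, $i\in Z\setminus\{r\}$, and any disjoint $A,B\subseteq Z\setminus\{i,r\}$ of sizes $S-1$ and $S-2$. By invariance, some member of $F$ has the divisions $A+i$ and $B+v+r$. Interchanging $i$ and $r$ gives

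$$c(i,A)=c_{iv}+c(i,B). \tag{2}$$

Any distinct $u,w\in Z\setminus\{i,r\}$ can be placed in $A$ and $B$ respectively. Exchanging them in (2) shows that $c_{iu}=c_{iw}$. Thus $c$ takes a single value on $E(Z\setminus\{r\})$, and we make this value zero by subtracting a multiple of $h$. Equation (2) still holds, and it now reads $c_{iv}=0$. □

Let $U\subset V$ have $pS$ vertices, where $2\le p<k$, and let $a$ vanish outside $E(U)$. Mitchell ([7], §4.2) considers three assumptions on $a^Tx\le b$:

1. It defines a facet of the polytope $Q(pS)$ on $U$.
2. It is valid for $Q(kS)$.
3. For each $v\in U$, there is a tight equipartition of $U$ with $a_{uv}=0$ for every other vertex $u$ in the division of $v$.

Let $T$ be the set of endpoints of edges with $a_e\ne0$. We strengthen the last assumption as follows:

3′. For each $v\in T$, there is a tight equipartition of $U$ in which $v$ is the only vertex of $T$ in its division.

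**Theorem 2** *For $S\ge3$, an inequality satisfying assumptions 1, 2 and 3′ defines a facet of $Q(kS)$.*

**Proof:** Every equipartition of $U$ extends to $V$ without changing $a^Tx$. Hence the tight set $F\subseteq Q(kS)$ is nonempty and proper, and Lemma 2 applies with $Z=V\setminus T$. It suffices to consider a vector $c$ that is constant on $F$ and vanishes outside $E(T)$.

By assumption 1, $c_{uv}=\alpha a_{uv}+\lambda_u+\lambda_v$ on $E(U)$ for some $\alpha$ and $\lambda$. By assumption 3′, there are distinct $z,z'\in U\setminus T$. For every other $u\in U$ we have

$$\lambda_z+\lambda_{z'}=\lambda_z+\lambda_u=\lambda_{z'}+\lambda_u=0.$$

So $\lambda=0$ and $c=\alpha a$. □

The application of lifting in [7] is to the cycle inequalities of Conforti *et al.* [3]. For $k\ge3$, these can be handled directly by Lemma 2.

**Corollary 1** *Let $k\ge3$ and $S\ge3$. If $C$ is a cycle of length $S+1$, then $\sum_{e\in C}x_e\le S-1$ defines a facet of $Q(kS)$.*

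**Proof:** The cycle meets at least two divisions, so the inequality is valid. It is tight exactly when the divisions cut $C$ into two arcs, and every such cut occurs. Placing three arcs in different divisions makes it strict.

Let $c$ be constant on the tight set. By Lemma 2, with $Z$ the set of vertices off $C$, we may assume that $c$ vanishes on all edges meeting $Z$. The total weight $\phi(A)$ of the edges leaving an arc $A$ is then the same for all nonempty proper arcs. If $ij$ is a chord and $A$ is one of the two arcs strictly between its ends, then

$$2c_{ij}=\phi(A+i)+\phi(A+j)-\phi(A)-\phi(A+i+j)=0.$$

The constancy of $\phi$ now says that all pairs of edges of $C$ have the same total weight. So $c$ is a multiple of the incidence vector of $C$. □

### 2.3 An inequality that does not lift

We now show that assumption 3 cannot replace assumption 3′ in Theorem 2. Let $S=3$ and $p=17$. Let $U$ be the disjoint union of $I=\{1,\dots,9\}$ and two sets $P$ and $N$ of 21 vertices each. Colour $P\cup\{1,\dots,7\}$ red and $N\cup\{8,9\}$ blue.

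**Lemma 3** *There is a face of $Q(51)$ whose set $F$ of equipartitions is invariant under permutations of $P$ and of $N$, and has the following properties.*

*(a) For each $u\in U$, there is a member $y^u\in F$ in which $u$ shares its division with two vertices of $N$ if $u$ is red, and with two vertices of $P$ if $u$ is blue. It has at least two divisions inside each of $P$ and $N$.*

*(b) For $u\in I$, interchanging $u$ in $y^u$ with a vertex of its own colour from a division inside $P$ or $N$ gives a member of $F$.*

*(c) Interchanging two vertices between a division inside $P$ and a division inside $N$ takes a member of $F$ out of $F$.*

**Proof:** Let $H$ be the hexagon $123456$ together with the edges $17$ and $47$. The matchings

$$\{23,47,56\},\ \{17,34,56\},\ \{12,47,56\},\ \{17,23,56\},\ \{16,23,47\},\ \{17,23,45\},\ \{12,34,56\}$$

miss the vertices $1,\dots,7$ respectively. A three-edge matching containing $12$ must contain $56$ and one of $34,47$. One containing $45$ must contain $23$ and one of $16,17$.

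Form $H'$ by adding the edges $18,28,49,59,89$. Its only triangles are $128$ and $459$. We define $F$ by four successive linear optimizations, each of which passes to a face.

- Use no edge of $E(I)$ outside $H'$. The edges used in $H$ then form a matching.

- Maximize the size of this matching. It then has three edges and misses one vertex of $H$.

- Maximize $2x_{89}+x_{18}+x_{28}+x_{49}+x_{59}$. If $89$ is used, the other four edges are not. If one of the two triangles is a division, the description of the matchings shows that the remaining vertex of $\{8,9\}$ uses no edge of $E(I)$. In any other case, an edge from $8$ or $9$ into $H$ must end at the missed vertex, so the value is at most 1. The maximum is thus 2, attained by using either $89$ (type 1) or exactly one triangle (type 2).

- Minimize the number of red–blue edges used outside $E(I)$. This is twice the number of *mixed* divisions, meaning two-coloured divisions other than $128$ and $459$. After any such triangle is set aside, there are 28 red vertices in type 1 and 26 in type 2. So at least one division is mixed.

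For red $u$, choose a type 1 configuration on $I$, with the matching missing $u$ if $u\in I$. Put $u$ with two vertices of $N$. For blue $u$, choose a type 2 configuration whose triangle avoids $u$. Put $u$ with two vertices of $P$.

In both cases, the number of vertices of each colour outside the two-coloured divisions is a multiple of three. Complete the remaining parts of $I$ with vertices of their own colour, and split what is left of $P$ and of $N$ into triples. At least two such triples of each colour remain. This gives $y^u$, which has exactly one mixed division.

Hence $F$ consists of the equipartitions of types 1 and 2 with exactly one mixed division. This proves invariance and (a). The interchange in (b) preserves both the configuration on $I$ and the number of mixed divisions, while the one in (c) creates two more mixed divisions. □

**Theorem 3** *For $S=3$, $p=17$ and every $k>17$, some inequality satisfies assumptions 1, 2 and 3 but does not define a facet of $Q(kS)$.*

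**Proof:** Let $y$ be one of the points $y^u$, and obtain $y'\notin F$ from it as in Lemma 3(c). A proper face is the intersection of the facets containing it, so some facet defining inequality for $Q(51)$ is tight on $F$ and strict at $y'$.

By (a) and (b), Lemma 2 applies on $U$ with $Z=P$ and also with $Z=N$. The inequality therefore has two forms

$$f^Tx\le\beta,\qquad g^Tx\le\gamma, \tag{3}$$

with the same slack on $Q(51)$, where $f$ vanishes on the edges meeting $P$ and $g$ vanishes on those meeting $N$. Extend $f$ and $g$ by zeros. We show that the sum of the inequalities (3) is the required example. It clearly satisfies assumption 1.

Write $f_{uv}-g_{uv}=\lambda_u+\lambda_v$ on $E(U)$. This difference vanishes between $P$ and $N$, so $\lambda$ equals some $t$ on $N$ and $-t$ on $P$. Thus $f=2t$ on $E(N)$ and $g=2t$ on $E(P)$. Further, $4t=f^Ty-f^Ty'>0$.

For red $u\in I$ and $w\in N$ we have $f_{uw}=\lambda_u+t$. The interchange in (b) changes $f^Tx$ by $-2(\lambda_u+t)$, so $f_{uw}=0$. Hence both $f$ and $g$ vanish between the red vertices and $N$. In the same way, both vanish between the blue vertices and $P$. Assumption 3 now follows from (a).

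For assumption 2, restrict any equipartition of $V$ to $I\cup N$. Regroup the parts lying inside $N$ into triples and at most one smaller part. Since $t>0$, this does not decrease $f^Tx$. At most ten parts now have fewer than three vertices, so at most twenty vertices of $P$ are needed to fill them. Splitting the rest of $P$ into triples gives an equipartition of $U$, so $f^Tx\le\beta$. The same argument with $P$ and $N$ reversed gives $g^Tx\le\gamma$. Both inequalities (3) are therefore valid for $Q(kS)$, and their sum defines the intersection of their faces.

Finally, extend $y$ to $V$ and interchange a vertex outside $U$ with a vertex in a division inside $P$. This leaves $f^Tx=\beta$ but lowers $g^Tx$ by $4t$. So the face defined by the sum lies strictly inside the face $f^Tx=\beta$. The latter is proper, since it omits the extensions of $y'$. Hence the sum does not define a facet. □

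The step of [7] that fails is in Lemma 10. The block diagonal form used there describes interchanges made in one fixed equipartition. It need not survive the rearrangements allowed by assumption 3.

## 3 Conclusions

Once the edges at one vertex are given weight zero, interchanging that vertex with another compares two sums of weights at a single vertex. For all $k\ge2$ and $S\ge2$, comparing the smallest sum with the largest determines the dimension of $Q(kS)$. For $S\ge3$, the same interchange lifts valid facet defining inequalities under assumption 3′. We have not determined whether assumption 3 also fails for $S\ge4$.

## References

[1] X. Berenguer. A characterization of linear admissible transformations for the m-travelling salesmen problem. *European Journal of Operational Research*, 3:232–238, 1979.

[2] M. Conforti, M. R. Rao, and A. Sassano. The equipartition polytope I: Formulations, dimension and basic facets. *Mathematical Programming*, 49:49–70, 1990.

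[3] M. Conforti, M. R. Rao, and A. Sassano. The equipartition polytope II: Valid inequalities and facets. *Mathematical Programming*, 49:71–90, 1990.

[4] A. Ćustić and B. Klinz. The constant objective value property for combinatorial optimization problems. arXiv:1405.6096, 2014.

[5] M. Labbé and F. A. Özsoy. Size-constrained graph partitioning polytopes. *Discrete Mathematics*, 310(24), 2010.

[6] K. Meagher, M. N. Shirazi, and B. Stevens. An extension of the Erdős-Ko-Rado theorem to uniform set partitions. arXiv:2108.07692, 2021.

[7] J. E. Mitchell. Branch-and-cut for the k-way equipartition problem. Technical report, Mathematical Sciences, Rensselaer Polytechnic Institute, Troy, NY, January 2001.

[8] M. Queyranne and Y. Wang. Hamiltonian path and symmetric travelling salesman polytopes. *Mathematical Programming*, 58:89–110, 1993.
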